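# A Short Proof of the Well-Founded Model Theorem for Programs with Monotone and Antimonotone Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

Alviano, Calimeri, Faber, Leone, and Perri (2011) used unfounded sets to define a well-founded semantics for logic programs with monotone and antimonotone aggregates. They showed that the well-founded model exists, is contained in every answer set, and is total on stratified programs. They also showed that it can be computed in polynomial time for finite ground programs with polynomial-time aggregate functions. We give a short, self-contained proof of these results. The fixpoint condition of the well-founded operator is reduced to two equations between sets of atoms, whose least solution can be written down and checked directly. The same equations give the characterization of answer sets by unfounded sets. They also give the agreement with the well-founded model of Pelov, Denecker, and Bruynooghe, when aggregates are evaluated over the total extensions of an interpretation. Finally, we give a short reduction for the coNP-completeness of evaluating unrestricted aggregates on partial interpretations.

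## 1. Introduction

Logic programming represents knowledge by rules, and its negation operator lets conclusions depend on the absence of information. When negation occurs in recursive definitions, the meaning of the rules is no longer obvious. The well-founded semantics (Van Gelder, Ross, & Schlipf, 1991) settles it by repeating two inferences: an atom is true if a rule derives it, and it is false if it lies in an *unfounded set*, a set of atoms with no possible support from outside.

Aggregates, such as counts and sums, raise the same difficulty when they are used recursively. Alviano et al. (2011), building on Calimeri, Faber, Leone, and Perri (2005), extended unfounded sets and the well-founded operator $\mathcal W_{\mathcal P}$ to the class $\mathrm{LP}^{\mathcal A}_{m,a}$ of programs whose aggregates are monotone or antimonotone. Their central result is spread over several statements, which we collect as follows.

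**Main Theorem** *Let $\mathcal P$ be a finite ground $\mathrm{LP}^{\mathcal A}_{m,a}$ program.*

1. *Every interpretation has a greatest unfounded set. The iterates of $\mathcal W_{\mathcal P}$ from the empty interpretation are consistent and reach its least fixpoint. This fixpoint, the well-founded model, is a model of $\mathcal P$. Without aggregates, it is the model of Van Gelder et al. (1991).*
2. *The answer sets of $\mathcal P$ are exactly the total fixpoints of $\mathcal W_{\mathcal P}$, and exactly the unfounded-free total models. Each contains the well-founded model. If $\mathcal P$ is stratified, the well-founded model is total and is the only answer set.*
3. *If the aggregate functions are polynomial-time computable, so are greatest unfounded sets and the well-founded model.*
4. *The well-founded model is that of Pelov, Denecker, and Bruynooghe (2007), when their aggregates are evaluated over the total extensions of an interpretation.*

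The evaluation in item 4 is the one that Alviano et al. identify with the ultimate and bound approximations of Pelov et al. We discuss this identification in Section 6.1.

The earlier proofs known to us follow an iteration stage by stage, or compare two iterations, or translate the aggregates away. We solve the fixpoint condition instead. The contributions are the following.

- We show that the fixpoints of $\mathcal W_{\mathcal P}$ are the consistent solutions of two set equations (Lemma 3).
- We check in a few lines that the alternating fixpoint of Van Gelder (1993) is their least solution (Theorem 4). Consistency of the iterates is then a consequence, and needs no separate argument. The remaining items are read off the same equations.
- We reprove the coNP-completeness of evaluating unrestricted aggregates by a reduction with one element per vertex and edge of a graph (Proposition 10).

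No result of Alviano et al., and no theorem on aggregate-free programs, is used in the proofs.

Section 2 fixes the language. Section 3 treats the well-founded model, Section 4 answer sets, and Section 5 complexity. Section 6 discusses earlier proofs and proves item 4, and Section 7 concludes.

## 2. The $\mathrm{LP}^{\mathcal A}_{m,a}$ Language

This section recalls the language and two elementary facts. We work with ground programs, since a program with variables takes its semantics from its instantiation.

### 2.1 Syntax

A *literal* is an atom $a$, a negated atom $\mathtt{not}\ a$, or an *aggregate* $f(S)\prec k$. Here $f$ is a possibly partial function from multisets to integers, ${\prec}\in\{<,\le,>,\ge\}$, and $k$ is an integer. The set $S$ consists of pairs $\langle \bar t:\mathit{conj}\rangle$, where $\bar t$ is a tuple of constants and $\mathit{conj}$ is a conjunction of atoms.

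A *rule* $r$ has an atom $H(r)$ as its head and a set $B(r)$ of literals as its body. A *program* $\mathcal P$ is a finite set of rules. We write $B_{\mathcal P}$ for its finite Herbrand base, and $n$ for the number of atoms occurring as heads.

### 2.2 Interpretations and Models

Let $Z\subseteq B_{\mathcal P}$. We write $Z\models a$ if $a\in Z$, and $Z\models\mathtt{not}\ a$ otherwise. Let $S^Z$ be the set of tuples $\bar t$ for which some $\langle\bar t:\mathit{conj}\rangle\in S$ has all its atoms in $Z$. Then $Z\models f(S)\prec k$ if $f$ is defined on the multiset of first components of $S^Z$ and its value $v$ satisfies $v\prec k$. A set of literals is satisfied if all its members are.

We represent a set $I$ of atoms and negated atoms by the pair $(L,U)$, where
$$L=\{a\in B_{\mathcal P}\mid a\in I\},\qquad U=\{a\in B_{\mathcal P}\mid \mathtt{not}\ a\notin I\}.$$
Inclusion between such sets becomes the order
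$$(L,U)\sqsubseteq(L',U')\quad\text{iff}\quad L\subseteq L'\ \text{ and }\ U'\subseteq U.$$
The pair is an *interpretation* if it is consistent, that is, if $L\subseteq U$. It is *total* if $L=U$, and we identify a set $M$ with the total interpretation $(M,M)$. The empty interpretation is $(\emptyset,B_{\mathcal P})$.

The *total extensions* of an interpretation $(L,U)$ are the sets $Z$ with $L\subseteq Z\subseteq U$. A literal is *true* with respect to $(L,U)$ if all of them satisfy it, *false* if none does, and *undefined* otherwise. An interpretation is a *model* of $\mathcal P$ if each rule has a true head, or a false body literal, or both an undefined head and an undefined body literal.

### 2.3 Monotonicity

A literal is *monotone* if its satisfaction passes from a set to its supersets, and *antimonotone* if it passes to subsets. An $\mathrm{LP}^{\mathcal A}_{m,a}$ program contains only literals of these two kinds. From now on $\mathcal P$ is such a program.

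Let $B^m(r)$ be the set of monotone literals in $B(r)$, and $B^a(r)$ the set of remaining ones, which are antimonotone. A literal of both kinds has a constant truth value, so listing it in $B^a(r)$ as well would not affect unfounded sets.

The program is *stratified* if its atoms can be given ordinal levels so that, in each rule $r$, the atoms in $B^m(r)$ have level at most that of $H(r)$, and those in $B^a(r)$ have strictly smaller level. This includes stratification by predicates.

**Lemma 1** *Let $(L,U)$ be an interpretation. A monotone literal $\ell$ is true iff $L\models\ell$, and false iff $U\not\models\ell$. An antimonotone literal $\ell$ is true iff $U\models\ell$, and false iff $L\not\models\ell$.*

**Proof.** The sets $L$ and $U$ are the least and the greatest total extension. □

### 2.4 Least Fixpoints

A set $Y$ is *closed* under a map $g$ if $g(Y)\subseteq Y$. We need only the finite case of the theorem of Tarski (1955).

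**Lemma 2** *Let $g$ be a monotone map from subsets of $B_{\mathcal P}$ to sets of head atoms. Then $\mu g:=g^n(\emptyset)$ is a fixpoint of $g$ and is the least set closed under $g$. If $h$ is another such map and $g(Y)\subseteq h(Y)$ for all $Y$, then $\mu g\subseteq\mu h$.*

**Proof.** The sets $g^k(\emptyset)$ increase, so they are constant from $k=n$ on. By monotonicity they stay inside every closed set. For the last claim, $\mu h$ is closed under $g$. □

We write $\mu Y.\,g(Y)$ for $\mu g$ when the variable has to be shown.

## 3. Unfounded Sets and the Well-Founded Model

We first recall the definitions of Alviano et al. (2011), and then express them through a single map on sets of atoms.

**Definition 1 (Unfounded Set)** A set $\mathcal X\subseteq B_{\mathcal P}$ is *unfounded* with respect to an interpretation $(L,U)$ if every rule $r$ with $H(r)\in\mathcal X$ meets one of these conditions:

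1. a literal of $B^a(r)$ is false with respect to $(L,U)$;
2. a literal of $B^m(r)$ is false with respect to $(L\setminus\mathcal X,\ U\setminus\mathcal X)$.

**Definition 2 (Well-Founded Operator)** For an interpretation $I$, let $\mathcal T_{\mathcal P}(I)$ be the set of heads of rules whose body literals are all true, and let $GUS_{\mathcal P}(I)$ be the union of all unfounded sets. Then
$$\mathcal W_{\mathcal P}(I)=\bigl(\mathcal T_{\mathcal P}(I),\ B_{\mathcal P}\setminus GUS_{\mathcal P}(I)\bigr).$$
A *fixpoint* of $\mathcal W_{\mathcal P}$ is an interpretation $I$ with $\mathcal W_{\mathcal P}(I)=I$.

Without aggregates, condition 2 says that a positive body atom is false or lies in $\mathcal X$. The two conditions together then say that a body literal is false or a positive body atom lies in $\mathcal X$. This is the definition of Van Gelder et al. (1991), so in that case $\mathcal W_{\mathcal P}$ is their operator.

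The value of $\mathcal W_{\mathcal P}$ can be inconsistent: for the single rule $a\leftarrow a$, it maps $(\{a\},\{a\})$ to $(\{a\},\emptyset)$. Monotonicity alone therefore does not give a fixpoint.

For arbitrary $X,Y\subseteq B_{\mathcal P}$, put
$$\Phi(X,Y)=\{H(r)\mid r\in\mathcal P,\ X\models B^m(r),\ Y\models B^a(r)\}.$$
This map is monotone in $X$ and antimonotone in $Y$. Define
$$\Gamma(L)=\mu Y.\,\Phi(Y,L),\qquad G(L,U)=\mu Y.\,\Phi(U\cap Y,L).$$
By Lemma 2, both sets shrink as $L$ grows, $G(L,U)$ grows with $U$, and $G(L,U)\subseteq\Gamma(L)$.

**Lemma 3** *Let $(L,U)$ be an interpretation.*

(a) *The set $GUS_{\mathcal P}(L,U)$ is unfounded, its complement is $G(L,U)$, and $\mathcal W_{\mathcal P}(L,U)=(\Phi(L,U),\,G(L,U))$.*

(b) *$G(L,U)=U$ iff $\Gamma(L)=U$. Hence $(L,U)$ is a fixpoint of $\mathcal W_{\mathcal P}$ iff*
$$L=\Phi(L,U)\qquad\text{and}\qquad U=\Gamma(L).\tag{$*$}$$

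**Proof.** (a) By Lemma 1, $\mathcal T_{\mathcal P}(L,U)=\Phi(L,U)$, and the heads of the rules that meet neither condition of Definition 1 form the set $\Phi(U\setminus\mathcal X,L)$. So $\mathcal X$ is unfounded iff its complement $Y$ satisfies $\Phi(U\cap Y,L)\subseteq Y$. The least such $Y$ is $G(L,U)$.

(b) Write $G=G(L,U)$, and recall that $G\subseteq\Gamma(L)$. If either of these two sets equals $U$, then $G\subseteq U$. In that case $G=\Phi(U\cap G,L)=\Phi(G,L)$, so $\Gamma(L)\subseteq G$ and the two sets are equal. □

We can now write down the least solution of $(*)$. Since $\Gamma$ is antimonotone, $\Gamma^2=\Gamma\circ\Gamma$ is monotone. Put
$$L^*=\mu\,\Gamma^2,\qquad U^*=\Gamma(L^*),\qquad W^*=(L^*,U^*),$$
and note that $\Gamma(U^*)=L^*$.

**Theorem 4** *The pair $W^*$ is an interpretation, and it is the least fixpoint of $\mathcal W_{\mathcal P}$.*

**Proof.** We have $\Gamma^2(U^*)=\Gamma(L^*)=U^*$, so $L^*\subseteq U^*$ by the leastness of $L^*$. From $L^*=\Gamma(U^*)$ we get $L^*=\Phi(L^*,U^*)$. Thus $W^*$ is an interpretation satisfying $(*)$.

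Let $(L,U)$ satisfy $(*)$. Then $L$ is closed under $\Phi(\cdot,U)$, so $\Gamma^2(L)=\Gamma(U)\subseteq L$. Hence $L^*\subseteq L$, and therefore $U=\Gamma(L)\subseteq\Gamma(L^*)=U^*$. □

We call $W^*$ the *well-founded model*. The next statement completes item 1 of the Main Theorem.

**Corollary 5** *The sequence $W_0=(\emptyset,B_{\mathcal P})$, $W_{k+1}=\mathcal W_{\mathcal P}(W_k)$ consists of interpretations and reaches $W^*$. Every fixpoint of $\mathcal W_{\mathcal P}$ is a model of $\mathcal P$.*

**Proof.** By Lemma 3(a), $\mathcal W_{\mathcal P}$ preserves $\sqsubseteq$. So the sequence increases and stays below the fixpoint $W^*$, which makes each of its terms consistent. It stops at a fixpoint, and by Theorem 4 that fixpoint is $W^*$.

At a fixpoint, $(*)$ gives $L=\Phi(L,U)$ and $U=\Phi(U,L)$. By Lemma 1, a rule whose body literals are all true has a true head, and a rule with no false body literal has a head that is not false. So the fixpoint is a model. □

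**Example 1** Consider the program
$$\begin{aligned}
&a. &\qquad& b\leftarrow\#\mathtt{count}\{\langle1:a\rangle,\langle2:b\rangle\}\ge2.\\
&d\leftarrow c,\ \mathtt{not}\ d. && c\leftarrow\#\mathtt{count}\{\langle1:a\rangle,\langle2:b\rangle\}\le1.
\end{aligned}$$
Starting from $\emptyset$, the map $\Gamma$ gives $\{a,c,d\}$, then $\{a,c\}$, then $\{a,c,d\}$ again. So $L^*=\{a,c\}$ and $U^*=\{a,c,d\}$. The atoms $a$ and $c$ are true, $b$ is false, and $d$ is undefined.

**Theorem 6** *If $\mathcal P$ is stratified, then $W^*$ is total.*

**Proof.** Suppose not. Let $i$ be the least level of an atom in $U^*\setminus L^*$, and let $\mathcal X$ consist of the atoms of level $i$ in that set. Then $L^*$ agrees with $U^*\setminus\mathcal X$ on levels at most $i$, and with $U^*$ on levels below $i$.

Let $H(r)\in\mathcal X$. Since $H(r)\notin L^*=\Phi(L^*,U^*)$, either $L^*\not\models B^m(r)$ or $U^*\not\models B^a(r)$. By stratification, either $U^*\setminus\mathcal X\not\models B^m(r)$ or $L^*\not\models B^a(r)$. So $\mathcal X$ is unfounded by Lemma 1, and is therefore disjoint from $G(L^*,U^*)=U^*$. This contradicts $\emptyset\ne\mathcal X\subseteq U^*$. □

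**Remark 1** Finiteness serves only to count steps. With Tarski's theorem in place of Lemma 2, the proofs in Sections 3, 4 and 6.1 apply to infinite programs, the sequence of Corollary 5 being continued transfinitely.

## 4. Answer Sets and Unfounded Sets

We use the answer sets of Faber, Pfeifer, and Leone (2011).

**Definition 3 (Answer Set)** For $M\subseteq B_{\mathcal P}$, the *reduct* is $\mathcal P^M=\{r\in\mathcal P\mid M\models B(r)\}$. The set $M$ is an *answer set* if it is a model of $\mathcal P^M$ and no proper subset of $M$ is.

**Definition 4 (Unfounded-Free Set)** A set $M$ is *unfounded-free* if it is disjoint from every set that is unfounded with respect to $(M,M)$.

**Theorem 7** *For $M\subseteq B_{\mathcal P}$, the following are equivalent:*

1. *$M$ is an answer set;*
2. *$\Gamma(M)=M$;*
3. *$M$ is a fixpoint of $\mathcal W_{\mathcal P}$;*
4. *$GUS_{\mathcal P}(M)=B_{\mathcal P}\setminus M$;*
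5. *$M$ is an unfounded-free model of $\mathcal P$.*

**Proof.** (1 ⇔ 2) Let $N\subseteq M$. Both $N$ and $M$ satisfy $B(r)$ iff $N\models B^m(r)$ and $M\models B^a(r)$. So $N$ is a model of $\mathcal P^M$ iff it is closed under $\Phi(\cdot,M)$. Thus $M$ is an answer set iff it is a minimal closed set, and the only minimal closed set is the least one, $\Gamma(M)$.

(2 ⇔ 3 ⇔ 4) Apply Lemma 3 with $L=U=M$, noting that $\Gamma(M)=M$ implies $\Phi(M,M)=M$.

(4 ⇔ 5) Statement 4 says that $G(M,M)=M$. The set $M$ is unfounded-free iff $M\subseteq G(M,M)$, and it is a model iff it is closed under $Y\mapsto\Phi(M\cap Y,M)$. A set is the least closed set of this map iff it is closed and contained in the least one. □

Theorems 4, 6 and 7 give the rest of item 2 at once.

**Corollary 8** *Every answer set $M$ satisfies $L^*\subseteq M\subseteq U^*$. If $W^*$ is total, and in particular if $\mathcal P$ is stratified, then $L^*$ is the only answer set.*

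## 5. The Complexity of the Well-Founded Model

In this section aggregate functions are assumed to be polynomial-time computable. We represent an unfounded set by its complement, which avoids listing atoms that do not occur in the program.

**Theorem 9** *Given $\mathcal P$ and an interpretation $I$, both $GUS_{\mathcal P}(I)$ and $W^*$ can be computed in polynomial time.*

**Proof.** A body literal belongs to $B^a(r)$ iff $\emptyset$ satisfies it and $B_{\mathcal P}$ does not, so the bodies can be split in polynomial time. One evaluation of $\Phi$ tests each body literal on one set of atoms, which also takes polynomial time.

By Lemma 2, a value of $G$ or $\Gamma$ costs $n$ evaluations of $\Phi$. This gives $GUS_{\mathcal P}(I)$ by Lemma 3(a). By Lemma 2 again, $L^*=\Gamma^{2n}(\emptyset)$ and $U^*=\Gamma^{2n+1}(\emptyset)$, so $n(2n+1)$ evaluations of $\Phi$ give $W^*$. □

This proves item 3. Alviano et al. justify their restriction on aggregates by the following result, for which we also have a shorter proof.

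**Proposition 10** *Deciding whether a ground aggregate is true with respect to an interpretation is coNP-complete, and so is deciding whether it is false. Hardness holds for $\#\mathtt{sum}$ with weights $\pm1$. For monotone and antimonotone aggregates, both problems are solvable in polynomial time.*

**Proof.** A total extension, restricted to the atoms of the aggregate, certifies a negative answer. This gives membership in coNP. The last claim follows from Lemma 1.

For hardness, take a graph $(V,E)$ with independence number $\alpha$, and an integer $k$. Let $S$ contain $\langle 1,v,v:x(v)\rangle$ for each vertex $v$, and one element $\langle-1,u,v:x(u),x(v)\rangle$ for each edge $uv$. If the true atoms select $Z\subseteq V$, the sum is $|Z|-e(Z)$, where $e(Z)$ counts the edges inside $Z$.

Deleting an endpoint of each such edge leaves an independent set of size at least $|Z|-e(Z)$. So the sum is at most $\alpha$, and a maximum independent set attains this value. With respect to the empty interpretation, $\#\mathtt{sum}(S)<k$ is therefore true iff $\alpha<k$, and $\#\mathtt{sum}(S)\ge k$ is false iff $\alpha<k$. Deciding whether $\alpha<k$ is coNP-complete (Garey & Johnson, 1979). □

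## 6. Related Work

The results reproved here are due to Alviano et al. (2011). As they point out, several also follow from Pelov et al. (2007) once the two semantics are identified. Table 1 compares their proofs with ours.

Table 1: The two routes to the results.

| Result | Alviano et al. (2011) | This paper |
|---|---|---|
| Greatest unfounded set | Closure under unions, then a fixpoint description proved by induction (Theorems 2, 20) | Complementation |
| Existence | Strong induction for consistency of the iterates (Theorems 7, 8) | Solving $(*)$ |
| Stratified programs | Induction on strata (Theorem 9) | One unfounded set |
| Answer sets | Lemmas 10, 11 and Theorems 12–14 | $\Gamma(M)=M$ |
| Agreement with Pelov et al. | Translation to normal programs, and cited theorems on it | Checking $(*)$ |
| coNP-hardness | 3-DNF formulas with a gadget per variable | Independent sets |

The objects in our proof are all known.

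- The map $\Phi$ is the usual approximating operator (Denecker, Marek, & Truszczyński, 2000; Fitting, 2002), and $\Gamma$ extends the operator of Gelfond and Lifschitz (1988).
- The pair $W^*$ is the alternating fixpoint of Van Gelder (1993). The argument for $L^*\subseteq U^*$ is the standard one for the square of an antimonotone map (Baral & Subrahmanian, 1993; Fitting, 2002).
- Lemmas 1 and 3(a) correspond to Lemma 18 and Theorem 20 of Alviano et al., who relate their operator for $G$ to the *AtMost* operator of Simons, Niemelä, and Soininen (2002).
- Reading unfounded sets as complements of closed sets also underlies the grounded fixpoints of Bogaerts, Vennekens, and Denecker (2015).
- The agreement of reduct-based and constructive answer sets on this class is known (Ferraris, 2011; Vanbesien, Bruynooghe, & Denecker, 2022).
- The formula $\alpha=\max_Z(|Z|-e(Z))$ is standard in pseudo-Boolean optimization (Boros & Hammer, 2002).

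The simplification lies in how these objects are connected. Approximation fixpoint theory quickly yields a well-founded model of its own, but a proof of the Main Theorem must also link that model to unfounded sets. For normal programs, Van Gelder (1993) makes this link through the stages of the two constructions, and Hitzler and Wendt (2005) through level mappings. Denecker and Vennekens (2007) make it algebraically, by proving the confluence of well-founded inductions. Here Lemma 3(b) and Theorem 4 do this work, without stages, level mappings or confluence, and they prove existence at the same time.

Unfounded-set semantics have also been developed for description logic programs (Eiter, Ianni, Lukasiewicz, & Schindlauer, 2011), where an alternating fixpoint characterization is available too, and for arbitrary abstract constraints (Wang, Lin, Zhang, & You, 2012).

### 6.1 Comparison with the Semantics of Pelov et al. (2007)

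Pelov et al. start from a three-valued evaluation of literals. For an interpretation $I$, let $A^1(I)$ be the set of heads of rules whose body literals are all true, and $A^2(I)$ the set of heads of rules with no false body literal. Their *stable revision operator* (Definitions 2.2 and 2.3) is
$$St(L,U)=\Bigl(\bigcap\{X\subseteq U\mid A^1(X,U)\subseteq X\},\ \ \bigcap\{Y\supseteq L\mid A^2(L,Y)\subseteq Y\}\Bigr),$$
where an empty intersection is $B_{\mathcal P}$. Their well-founded model is the $\sqsubseteq$-least consistent fixpoint of $St$.

**Theorem 11** *If literals are evaluated as in Section 2.2, then $W^*$ is the least consistent fixpoint of $St$.*

**Proof.** By Lemma 1, the first family in the definition of $St$ consists of the subsets of $U$ closed under $\Phi(\cdot,U)$. The second consists of the supersets of $L$ closed under $\Phi(\cdot,L)$. For $W^*$ their least members are $\Gamma(U^*)=L^*$ and $\Gamma(L^*)=U^*$, so $St(W^*)=W^*$.

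Let $(L,U)$ be any consistent fixpoint of $St$. Every member of the second family contains $\Gamma(L)$, so $\Gamma(U)\subseteq\Gamma(L)\subseteq U$. Thus $\Gamma(U)$ is the least member of the first family, and $L=\Gamma(U)$. It follows that $L\subseteq\Gamma(L)$, so $\Gamma(L)$ is the least member of the second family, and $U=\Gamma(L)$. Hence $(*)$ holds, and $W^*\sqsubseteq(L,U)$ by Theorem 4. □

This proves item 4, which is Corollary 25 of Alviano et al. Two points about that statement need care.

The first concerns evaluation. The *ultimate* approximation quantifies over a range of possibilities. The *bound* approximation, for a function defined on that range, compares its minimum and maximum with the threshold. For $<,\le,>,\ge$ these are the same test. When the range consists of the total extensions, as in Alviano et al. and Vanbesien et al. (2022), Theorem 11 applies directly.

One can instead range over all sets of tuples between $S^L$ and $S^U$, as in the original formulation of Pelov et al. Suppose that each aggregate is a monotone or antimonotone property of sets of tuples, as holds for every entry so classified in Table 1 of Alviano et al. The test is then decided at $S^L$ and $S^U$, exactly as in Lemma 1, and Theorem 11 again applies. Under this reading the supposition cannot simply be dropped. In the program
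$$p\leftarrow\#\mathtt{sum}\{\langle1:p\rangle,\langle-1:p\rangle\}\ge0$$
the body is satisfied by every set of atoms, so $p$ is true in $W^*$. Ranging over sets of tuples admits the sum $-1$ and leaves $p$ undefined.

The second point is that Theorem 24 of Alviano et al. is phrased as an equality of the two *operators*. Taken literally, this is too strong. For the program $\{a\leftarrow a,\ \ a\leftarrow\mathtt{not}\ b,\ \ b\leftarrow\mathtt{not}\ b\}$, the pair $(\{a\},\{a,b\})$ satisfies $(*)$, while $St$ maps it to $(\emptyset,\{a,b\})$. It is the least fixpoints that agree, and Theorem 11 proves this directly.

## 7. Conclusion

For programs with monotone and antimonotone aggregates, the fixpoints of the well-founded operator are the consistent solutions of $L=\Phi(L,U)$ and $U=\Gamma(L)$. The least solution is the well-founded model, and the solutions with $L=U$ are the answer sets. For finite ground programs with polynomial-time aggregate functions, the formula for the least solution is itself a polynomial-time algorithm. The only induction needed is the routine iteration of a monotone map.
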